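# An exponential lower bound on pure dynamic programming for two augmenting paths in weighted bipartite matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

When one node is added to each side of a weighted bipartite graph, a maximum weight matching can be updated by a shortest path recursion. We show that for two new nodes on each side, every pure dynamic program needs $2^{\Omega(n)}$ operations. A pure dynamic program is a (max,+) or (min,+) circuit, and its inputs may be affine functions of the weights with integer coefficients. The update amounts to finding two disjoint paths of minimum total length. For this path problem with nonnegative lengths, we prove that the smallest (min,+) circuit with approximation ratio $r$ has size $2^{\Theta(n/(r\log 2r))}$, for fixed $\varepsilon>0$ and all $1\le r\le n^{1-\varepsilon}$. We also show that a disjointness test removes the obstacle: $k\le n$ node pairs can be added in $O(\log n)$ time, independently of $k$, using $n^{O(k)}$ processing elements of a CRCW PRAM with unit-cost arithmetic.

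*Key words:* Bipartite matching, Disjoint paths, Dynamic programming, Lower bounds, Parallel algorithms

## 1 Introduction

The *maximum weight bipartite matching (MWBM) problem* asks for a heaviest perfect matching in a complete bipartite graph with real edge weights. In the *$k$-insertion problem*, an MWBM is known for a graph with $n$ nodes on each side, and it must be updated after $k$ nodes are added to each side. The update follows $k$ disjoint augmenting paths. A *pure dynamic program* is a fixed sequence of additions and maximizations, or of additions and minimizations. The Bellman–Ford recursion is an example, and it solves the 1-insertion problem with $O(n^3)$ operations.

Fayyazi et al. [1] proposed a parallel MWBM algorithm built from $k$-insertions. Each insertion forms a *basis* of $2^k-k$ matchings, applies a shortest path search to every member, and keeps the best result. We ask how large such a scheme must be if any basis and any pure dynamic program are allowed. The first nontrivial case, $k=2$, is the problem of finding a shortest pair of disjoint paths. Suurballe [2] solved it with two shortest path computations, where the second graph depends on the first answer.

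Jerrum and Snir [3] proved that pure dynamic programs need exponential size for the full MWBM problem. Hertrich and Stargalla [4] extended this bound to programs with scalar multiplication, and Jukna and Seiwert [5] proved a bound of $2^{\Omega(\sqrt n)}$ for spanning trees. These results do not cover a constant number of augmenting paths. For approximate minimization, Jukna and Seiwert [6] derived lower bounds from the monotone Boolean complexity of the decision problem, but for two disjoint paths that complexity is only $O(n^4)$. Jukna [7] related pure dynamic programs to monotone read-$r$ circuits and separated read-1 from read-2. On the algorithmic side, Lingas and Persson [8] computed the minimum total length of $k$ disjoint paths with integer lengths at most $C$ in randomized time $O(k\log(Cn)+\log^2(Cn))$, using $2^k(Cn)^{O(1)}$ processing elements.

In this paper, we prove that pure dynamic programs need size $2^{\Omega(n)}$ already for $k=2$. We also determine the cost of approximating the path problem with nonnegative lengths: ratio $r\le n^{1-\varepsilon}$ requires size $2^{\Theta(n/(r\log 2r))}$, and polynomial size forces $r=\Omega(n/\log^2 n)$.

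It follows that the insertion step of [1], with its search carried out by (max,+) matrix products, cannot be correct for all weights. No basis of polynomial size repairs it. We give a different step, which solves the MWBM problem in $O(\frac nk\log n)$ time using $n^{O(k)}$ processing elements. This is slower by a factor of $\log n$ than the bound stated in [1], which we neither prove nor refute for general parallel algorithms.

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 constructs circuits that meet it. Section 5 gives the parallel algorithm.

## 2 Definitions and preliminary results

Logarithms have base two. The network $N(n,k)$ has $k$ sources, $k$ sinks and $n$ inner nodes. It has an arc $(x,y)$ whenever $x\ne y$, $x$ is not a sink and $y$ is not a source. A *linkage* is the arc set of $k$ node-disjoint paths from the sources to the sinks, in any pairing. Given arc lengths $c$, let $L(c)$ be the minimum length of a linkage.

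Consider the complete bipartite graph with a left node $u_x$ for every non-sink $x$, a right node $v_y$ for every non-source $y$, and edge weights $w$. The *old graph* is the part indexed by the inner nodes. In the $k$-insertion problem, we number the nodes so that the known MWBM of the old graph is $M=\{(u_x,v_x): x\text{ inner}\}$.

**Lemma 1:** (i) Put $c(x,y)=w(u_y,v_y)-w(u_x,v_y)$, omitting the first term if $y$ is a sink. Then no cycle has negative length, and a shortest linkage gives an MWBM, of weight $w(M)-L(c)$.

(ii) Given lengths $c$ in $[0,1]$, put $w(u_x,v_x)=1$ and $w(u_x,v_y)=1-c(x,y)$ for $x\ne y$. This is a $k$-insertion instance with nonnegative weights, and its optimum is $n+k-L(c)$.

**Proof:** Represent a perfect matching $M'$ by the arcs $(x,y)$ with $(u_x,v_y)\in M'\setminus M$. The arc sets that arise are exactly the node-disjoint unions of a linkage and some cycles.

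In (i), the length of this set is $w(M)-w(M')$. A negative cycle would improve $M$ in the old graph, so cycles can be discarded. In (ii), $M$ is optimal because no weight exceeds one. The length is $n+k-w(M')$, and cycles can again be discarded. □

A *(min,+) circuit* is an acyclic network of two-argument min and + gates. Each input gate holds an affine function of the variables, with integer coefficients and a real constant term. The *size* is the number of gates, including inputs. A circuit is *plain* if every input is a variable or zero. We define (max,+) circuits in the same way.

The inputs may be differences of weights, such as the gains of edges relative to a basis matching. Hence a fixed basis, a pure search for each member, and a final maximization form one (max,+) circuit.

A *trace* is a tree obtained by unfolding a circuit from its output, keeping both arguments of each + gate and one argument of each min gate. The output is the minimum, over all traces, of the sum of the leaves. In a plain circuit, the *arcs* of a trace are those whose variables occur at its leaves. Its *degree* is the number of leaves that hold a variable.

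A circuit $C$ for $N(n,2)$ has *ratio $r$* if $L(c)\le C(c)\le rL(c)$ for all lengths in $[0,1]$. The next lemma combines standard arguments from [6] with the elimination of negated inputs by Jukna et al. [9].

**Lemma 2:** If a circuit of size $S$ has ratio $r$, there is a plain circuit of size $O(n^2S)$ with two properties:

- **Property 1.** The arcs of every trace contain a linkage.
- **Property 2.** For every linkage $F$, some trace has all its arcs in $F$ and degree at most $r|F|$.

**Proof:** We have $C(0)=0$. At every min gate whose arguments differ at $c=0$, keep only the smaller argument. Then delete all constant terms. The remaining traces are those whose value at $0$ was zero, so the new circuit computes $\lim_{\delta\downarrow0}C(\delta c)/\delta$. This lies between $L(c)$ and $rL(c)$ for all $c\ge0$.

The value of a trace is now $z\cdot c$ for an integer vector $z$. Since $z\cdot c\ge L(c)\ge0$ for all $c\ge0$, we have $z\ge0$. Taking $c$ to be zero on the support of $z$ and one elsewhere shows that this support contains a linkage. Taking $c$ to be one on $F$ and $r|F|+1$ elsewhere gives a trace whose vector is supported on $F$ and has coordinate sum at most $r|F|$.

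For a gate $\gamma$, let $z_\gamma$ be the coordinatewise minimum of the vectors of the traces rooted at $\gamma$. We make each gate compute its old value minus $z_\gamma\cdot c$. The inputs become zero, and the + gates need no change. At a min gate $\gamma$, we add $(z_{\gamma'}-z_\gamma)\cdot c$ to each argument $\gamma'$. At the output $\gamma$, we add back $z_\gamma\cdot c$.

Every trace keeps its vector, and every added form has nonnegative integer coefficients. Replace each added form by the sum of the variables occurring in it, using $O(n^2)$ gates. This preserves the support of each trace and does not increase its coordinate sum. □

## 3 Bounding the size of a basis and its search

Let $T_x$ denote the subtree of a trace $T$ rooted at $x$. A *piece* is either a subtree $T_x$ or a difference $T_x\setminus T_y$, where $y$ lies in $T_x$. Its *type* consists of the gate at $x$ and, in the second case, the gate at $y$. Its arcs and degree are defined as for traces.

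A circuit of size $S$ has at most $2S^2$ types. If disjoint pieces of a trace are replaced by pieces of the same types, taken from any traces, the result is again a trace. We split pieces in the way familiar from depth reduction [10].

**Lemma 3:** A piece of degree $d\ge2$ contains at most five disjoint pieces, each of degree at most $d/2$, that together contain all its leaves.

**Proof:** For a subtree $T_x$, choose a lowest node $z$ such that $T_z$ has degree greater than $d/2$. It has two children $z'$ and $z''$. Use $T_x\setminus T_z$, $T_{z'}$ and $T_{z''}$.

For $T_x\setminus T_y$, choose the lowest $z$ on the path from $x$ to $y$ such that $T_z\setminus T_y$ has degree greater than $d/2$. It has a child $z'$ on this path and another child $z''$. Use $T_x\setminus T_z$, $T_{z'}\setminus T_y$ and $T_{z''}$. If the last has degree greater than $d/2$, split it into three by the first case. Discard empty pieces. □

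We now exchange pieces until both paths are forced through one node. The random choice below is modeled on Razborov's treatment of set disjointness [11]. The additional difficulty is that an arc may occur many times in a trace, and all its occurrences must be redirected together.

**Lemma 4:** Let $\ell=\lfloor n/8\rfloor\ge1$ and $h=\lceil\log(64r^2)\rceil$. If a plain circuit of size $S$ has Properties 1 and 2, then
$$\lceil\log(32\ell S^2)\rceil\ \ge\ \frac{\ell}{64hr}.$$

**Proof:** Denote the left side by $\theta$.

*The linkages.* Arrange $2\ell$ *positions* on two *rails*, $1,\dots,\ell$ and $\ell+1,\dots,2\ell$. Give each position $p$ two inner nodes $a_p$ and $b_p$, and reserve a *pool* of $4\ell$ further inner nodes. Each rail has its own source and sink. Its *link arcs* join the source to the first $a_p$, each $b_p$ to the next $a_{p+1}$, and the last $b_p$ to the sink.

For a pool node $v$, the arcs $(a_p,v)$ and $(v,b_p)$ *use $v$ at position $p$*. A piece *touches* $p$ if one of its arcs uses a node at $p$, and *misses* $p$ otherwise.

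An injection $f$ from positions to the pool defines a linkage $F_f$. It consists of the link arcs and the two arcs using $f(p)$ at each $p$, so it has $6\ell+2\le8\ell$ arcs. Fix a trace $T(f)$ for $F_f$ as in Property 2. Its degree is at most $8\ell r$, and it touches every position by Property 1.

*The hierarchy.* Apply Lemma 3 recursively to $T(f)$, stopping at depth $h$ or at degree at most one. This hierarchy of pieces depends only on $f$.

A *pair* will mean an ordered pair $(i,j)$ of positions on different rails. There are $2\ell^2$ pairs. A pair is *close* if some terminal piece touches both positions. A piece of degree $d$ accounts for at most $d^2/2$ close pairs, and for none if $d\le1$. Terminal pieces with $d\ge2$ have $d\le8\ell r/2^h$. The fraction of close pairs is therefore at most
$$\frac{(8\ell r)^2}{2^{h+1}\cdot2\ell^2}\le\frac14. \tag{1}$$

Let $Q_i$ be the set of pieces in the hierarchy that miss $i$ while their parents touch $i$. Suppose $d_i$ leaves of $T(f)$ use a node at $i$. At each depth at most $d_i$ pieces touch $i$, and each has at most four children that miss $i$. Thus
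$$\sum_i|Q_i|\le4h\sum_i d_i\le32h\ell r. \tag{2}$$

*Spare nodes.* Choose uniformly two injections $f,g$ from positions to the pool with disjoint images, and put $P_p=\{f(p),g(p)\}$. A piece of any trace is *tidy* if each of its arcs is a link arc or uses a node of $P_p$ at position $p$, for some $p$.

Fix a type $\tau$ and a position $i$. For $j\ne i$, a node $v\in P_j$ is *$(\tau,i)$-excluded* if there is no tidy piece of type $\tau$ that misses $i$ and uses no node other than $v$ at $j$. Exclusion depends only on the sets $P_p$. Given these sets, the values $f(p)\in P_p$ are independent and uniform.

Call $(\tau,i)$ *active* if $T(f)$ has a piece of type $\tau$ that misses $i$. Such a piece shows that no node $f(j)$ is $(\tau,i)$-excluded. So the probability that $(\tau,i)$ is active and at least $\theta$ positions hold an excluded node is at most $2^{-\theta}$. There are at most $4\ell S^2$ choices of $(\tau,i)$. With probability at least $7/8$, every active choice therefore has fewer than $\theta$ such positions.

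A pair $(i,j)$ is *blocked for $(f,g)$* if $g(j)$ is $(\tau,i)$-excluded for the type $\tau$ of some piece in $Q_i$. All these choices $(\tau,i)$ are active. By (2), a uniform pair, chosen independently of $(f,g)$, is blocked with probability at most
$$\frac18+\frac{32h\ell r\theta}{2\ell^2}=\frac18+\frac{16hr\theta}{\ell}. \tag{3}$$

*The exchange.* Let $g'$ be obtained from $g$ by exchanging its values at $i$ and $j$. We claim that $(i,j)$ is close, or $(i,j)$ is blocked for $(f,g)$, or $(j,i)$ is blocked for $(f,g')$.

Suppose otherwise, and put $v=g(j)=g'(i)$. Consider the maximal pieces of the hierarchy that miss at least one of $i$ and $j$. They are disjoint, and they contain all leaves because $(i,j)$ is not close. The parent of each touches both positions.

- A maximal piece touching $j$ belongs to $Q_i$. Replace it by a piece of the same type that is tidy for $(f,g)$, misses $i$, and uses no node other than $v$ at $j$.
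- A maximal piece touching $i$ belongs to $Q_j$. Replace it by a piece of the same type that is tidy for $(f,g')$, misses $j$, and uses no node other than $v$ at $i$.

Keep the other pieces. Every arc of the resulting trace is a link arc, or uses $v$ at $i$ or $j$, or uses a node of $P_p$ at another position $p$.

Let $A$ consist of the sources, $a_i$, $a_j$, and the sets $\{a_p,b_p\}\cup P_p$ for all positions $p$ that precede $i$ or $j$ on their rail. The set $A$ contains no sink. Since the sets $P_p$ are disjoint, every arc of the new trace with exactly one end in $A$ has $v$ as its other end. Every path from a source to a sink therefore passes through $v$. This contradicts Property 1 and proves the claim.

The tuples $(f,g',j,i)$ and $(f,g,i,j)$ have the same distribution. The claim, (1) and (3) give
$$1\le\frac14+2\left(\frac18+\frac{16hr\theta}{\ell}\right),$$
and hence $\theta\ge\ell/(64hr)$. □

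**Theorem 5:** For every $r\ge1$, a (min,+) circuit of ratio $r$ for $N(n,2)$ has size at least $2^{\Omega(n/(r\log2r))}/O(n^3)$. A (max,+) circuit that computes the optimum of every 2-insertion instance with nonnegative weights has size $2^{\Omega(n)}$.

**Proof:** The first statement follows from Lemmas 2 and 4. For the second, substitute the weights of Lemma 1(ii), negate all inputs, replace max by min, and add $n+2$ to the output. This gives a circuit of ratio one with two more gates. □

In particular, polynomial size requires $r=\Omega(n/\log^2n)$. For a basis scheme with $k=2$, the size of the basis times the size of the search must be exponential. The difficulty in [1] is that, once positive alternating cycles are present, a heaviest walk found by matrix products need not be simple.

The proofs of Lemmas 2 and 4 apply unchanged to undirected networks. Lemma 4 also applies to monotone read-$r$ circuits [7] that decide whether a graph contains a linkage. Such circuits have Properties 1 and 2 when OR and AND are read as min and +.

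## 4 Providing circuits that meet the bound

We now show that the factor $\log 2r$ in Theorem 5 cannot be removed. The circuit routes both paths at most $r$ times and adds the lengths. Each routing prevents only some collisions, but it works on $\Omega(\log r)$ scales at once.

Fix $0<\varepsilon<1$, let $n$ be large, and assume $4\le r\le n^{1-\varepsilon}$. Let $R$ be the largest power of two not exceeding $r/2$, and put
$$q=\min\{\log R,\ \lfloor(\varepsilon/4)\log n\rfloor\}.$$
Let $m$ be the power of two with $2n/(qR)\le m<4n/(qR)$. Then $m\ge n^\varepsilon/\log n$ and $m=O(n/(r\log2r))$, with a constant depending on $\varepsilon$.

A *frame* consists of two sequences of $4^q/2+1$ nodes, each starting at a source and ending at a sink. The sequences share no node, but each may repeat nodes. Two consecutive entries bound a *block*. We index the $4^q$ blocks by pairs $(x,y)$ of residues modulo $2^q$.

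A *routing* chooses for every block a walk between its ends, with at most $n+1$ arcs, whose interior avoids the frame. The walk may be empty if the ends coincide. A *visit* is an occurrence of a node in the interior of such a walk. Every linkage is a routing of some frame with at most $2n/4^q$ visits per block. We fix one such frame for each linkage.

There are $2R$ *passes*. A pass consists of a number $t\in\{0,\dots,R-1\}$ and one of the forms $x+ty$ and $tx+y$. For $0\le\lambda\le q$, its *windows of level $\lambda$* are the classes of blocks on which the form is constant modulo $2^\lambda$. Each contains $4^q/2^\lambda$ blocks, and the windows form a binary tree.

A *schedule* gives every inner node $v$ a level $\sigma(v)\in\{1,\dots,q\}$ and a number $t(v)\in\{0,\dots,R-1\}$. A pass *watches* $v$ if
$$\lfloor t/2^{\sigma(v)}\rfloor=\lfloor t(v)/2^{\sigma(v)}\rfloor.$$
A routing is *legal* for a pass if every watched node $v$ has at most one visit in each window of level $\sigma(v)$.

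**Lemma 6:** Fix a frame and a schedule, and choose a legal routing for every pass. The union of these routings contains a linkage.

**Proof:** By Menger's theorem, it suffices to show that no single node $v$ meets all paths from sources to sinks in the union. If $v$ belongs to one sequence of the frame, the walks of the other sequence avoid it.

Otherwise, if $v$ meets all such paths, each sequence has a block in which all $2R$ walks visit $v$. Let $(d,d')$ be the difference of the indices of these two blocks. Modulo $2^{\sigma(v)}$, one of $d,d'$ is a multiple of the other, so some residue $t$ makes $d+td'$ or $td+d'$ zero. The passes watching $v$ include both forms for every residue. One of them has both blocks in the same window of level $\sigma(v)$, and its routing is not legal. □

A schedule is *balanced* for a linkage $F$ if, in every pass and for all $1\le\sigma\le\lambda\le q$, every window of level $\lambda$ contains at most $2^{\sigma-\lambda+1}m$ visits of $F$ to watched nodes of level $\sigma$. The next proof is a form of color-coding [12] with colors of variable length.

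**Lemma 7:** Fix a frame, a schedule and a pass, and suppose the schedule is balanced for some linkage with this frame. There is a plain circuit of size $2^{O(m)}$ that minimizes length over a family of legal routings containing every such linkage.

**Proof:** Label every inner node by an infinite binary string. A *color* is a pair $(\sigma,s)$, where $\sigma\in\{1,\dots,q\}$ is its level and $s$ is a binary string of length $\log m+e$ for some $e\ge0$. Two colors *conflict* if their levels agree and one string is a prefix of the other.

A *state of level $\lambda$* is a set of pairwise nonconflicting colors, of levels at most $\lambda$, whose total *price* is at most $25m$. The price of a color here is $\lambda-\sigma+e+1$. The number of states of a given level is at most
$$4^{25m}\prod_{\text{colors}}\bigl(1+4^{-\text{price}}\bigr)\le4^{25m}\exp\Bigl(\sum_{j,e\ge0}m2^e4^{-j-e-1}\Bigr)=2^{O(m)}.$$

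*The recursion.* Every visit to a watched node $v$ must claim a color $(\sigma(v),s)$ in which $s$ is a prefix of the label of $v$. For a window $W$ and a state $X$ of level $q$, let $D(W,X)$ be the minimum length of walks for the blocks of $W$ that claim each color of $X$ once and no other color. A Bellman–Ford recursion computes these values. Its table is indexed by the current block, the number of arcs used in that block, the current node, and the set of colors claimed so far.

For a window $W$ of level $\lambda<q$ with children $W_1,W_2$, and a state $X$ of level $\lambda$, put
$$D(W,X)=\min\bigl(D(W_1,X_1)+D(W_2,X_2)\bigr).$$
The minimum is over states $X_1,X_2$ of level $\lambda+1$ which, after their colors of level $\lambda+1$ are deleted, are disjoint and have union $X$. Entries with no candidate are omitted, and this does not depend on the lengths.

The entry for the root and the empty state is computed by a plain circuit of size $2^{O(m)}$. It minimizes over legal routings only. Indeed, two visits to a watched node $v$ in one window of level $\sigma(v)$ would claim equal or conflicting colors, and neither color is deleted before that window is reached.

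*The labels.* Fix a linkage $F$ as in the statement, and choose the labels independently and uniformly. Two watched nodes visited by $F$ are *rivals* if they have the same level $\sigma$ and lie in the same window of level $\sigma$.

Let $e(v,v')$ be the least $e\ge0$ for which the labels of $v$ and $v'$ differ within the first $\log m+e$ bits. For $j\ge1$ we have $\Pr[e(v,v')\ge j]=2^{1-j}/m$. So this variable has mean $2/m$ and second moment $6/m$. It depends only on the exclusive-or of the two labels, so the variables for distinct unordered pairs are pairwise independent.

Let $v$ claim its prefix of length $\log m+\max_{v'}e(v,v')$, where the maximum is over its rivals and is zero if there are none. Rivals then claim nonconflicting colors. It remains to bound the price in a window $W$ of level $\lambda$.

By balance, $W$ contains at most $4m$ watched nodes of $F$ of level at most $\lambda$, and each has at most $2m$ rivals. The terms $\lambda-\sigma+1$ contribute at most
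$$2m\sum_{j\ge0}(j+1)2^{-j}=8m.$$
The terms $e$ are bounded by a sum of at most $8m^2$ variables $e(v,v')$, in which each unordered pair occurs at most twice. This sum has mean at most $16m$ and variance at most $96m$. By Chebyshev's inequality, it exceeds $17m$ with probability at most $96/m$.

There are fewer than $2^{q+1}=o(m)$ windows. With probability at least $1/2$, all prices are therefore at most $25m$, and the recursion admits $F$. There are $2^{O(n\log n)}$ linkages, so some list of $O(n\log n)$ labelings admits every required $F$. We take the minimum over this list. □

**Theorem 8:** Fix $0<\varepsilon<1$. For $1\le r\le n^{1-\varepsilon}$, the smallest (min,+) circuit of ratio $r$ for $N(n,2)$ has size $2^{\Theta(n/(r\log2r))}$. Plain circuits attain the upper bound.

**Proof:** The lower bound is Theorem 5, since its polynomial factor is absorbed in this range. For $r<4$, try every pairing of sources with sinks and every division of the inner nodes between the two paths, and apply Bellman–Ford to both parts. This is exact and has size $2^{O(n)}$.

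Let $r\ge4$. Fix a linkage and choose a schedule uniformly. A window of level $\lambda$ contains at most $2n/2^\lambda$ visits, all to distinct nodes. Independently, each of these nodes has level $\sigma$ and is watched by a given pass with probability $2^\sigma/(qR)$. The expected number of such nodes is at most $2^{\sigma-\lambda}m$.

By the Chernoff bound, each balance condition fails with probability at most $\exp(-m/(3\cdot2^q))$. There are polynomially many conditions, and $m/2^q\ge n^{3\varepsilon/4}/\log n$. So the schedule is balanced with probability at least $1/2$. Some list of $O(n\log n)$ schedules therefore contains a balanced one for every linkage.

For every frame and listed schedule to which Lemma 7 applies, add the outputs of its circuits for the $2R$ passes. Return the smallest sum. By Lemma 6 and the nonnegativity of the lengths, every sum is at least $L(c)$. The frame of a shortest linkage, with a balanced schedule, gives a sum of at most $2RL(c)\le rL(c)$.

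There are at most $(n+4)^{4^q+2}=2^{O(m)}$ frames, so the total size is $2^{O(m)}$. □

## 5 Adjustable parallel insertion algorithm

The lower bound relies on the fact that a pure dynamic program combines partial solutions without inspecting them. We now store the partial solutions and test them for disjointness. For acyclic networks, dynamic programming over tuples of path ends goes back to Perl and Shiloach [13] and Fortune et al. [14]. Here an optimal dual solution takes the place of a topological order, and the algorithm never has to compute it.

Assume $N(n,k)$ has no negative cycle. We break ties between arc sets by comparing their incidence vectors lexicographically. This is equivalent to adding $\delta^j$ to the length of the $j$th arc for a small enough $\delta>0$. We may therefore assume that distinct arc sets have distinct lengths.

A *segment* consists of $k$ node-disjoint paths, each with at least one arc. Its *key* is $(A,B)$, where $A$ is the set of first arcs and $B$ is the set of last arcs.

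Suppose the inner nodes of a linkage $F$ are listed as $x_1,\dots,x_s$ in an order consistent with each path. Let $K_p$ be the set of $k$ arcs of $F$ that leave the set formed by the sources and $x_1,\dots,x_p$. For $p\le p'$, the set $F[p,p']=K_p\cup\dots\cup K_{p'}$ is a segment with key $(K_p,K_{p'})$.

**Lemma 9:** If $F$ is the shortest linkage, the order can be chosen so that $F[p,p']$ is the shortest segment with its key for all $0\le p\le p'\le s$.

**Proof:** Replacing $c(x,y)$ by $c(x,y)+\phi(x)-\phi(y)$ preserves comparisons between linkages and between segments with equal keys. Since no cycle is negative, we may assume $c\ge0$.

As in Lemma 1, $F$ gives a minimum cost perfect matching when the edges $(u_x,v_x)$ cost zero and the other edges cost $c(x,y)$. Linear programming duality gives numbers $\alpha(y)$ for non-sources and $\beta(x)$ for non-sinks with
$$\alpha(y)-\beta(x)\le c(x,y)\ \text{ for all arcs},\qquad \alpha(x)\le\beta(x)\ \text{ for inner }x. \tag{4}$$
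Equality holds in the first inequality on $F$, and in the second for nodes outside $F$. Thus $\alpha$ is nondecreasing along each path of $F$. Sort the inner nodes of $F$ by $\alpha$, breaking ties consistently with the paths.

For $p=p'$, only one segment has the key. Let $p<p'$, and replace every value of $\alpha$ and $\beta$ by the nearest point of the interval $[\alpha(x_{p+1}),\alpha(x_{p'})]$. The inequalities (4) remain true because $c\ge0$. Equality remains true for arcs of $F$ with both ends among $x_{p+1},\dots,x_{p'}$.

Put $d(x)=\beta(x)-\alpha(x)\ge0$ for the new values. Then $d(x)=0$ if $x$ is outside $F$ or comes after $x_{p'}$. It is also zero if $x$ and its successor in $F$ are both among $x_1,\dots,x_p$. So $d$ is positive only on $x_{p+1},\dots,x_{p'}$ and on tails of arcs in $K_p$.

Let $H$ be any segment with key $(K_p,K_{p'})$. Summing (4) along its paths shows that its arcs outside $K_p\cup K_{p'}$ have total length at least
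$$\sum_{(x,y)\in K_{p'}\setminus K_p}\beta(x)\ -\sum_{(x,y)\in K_p\setminus K_{p'}}\alpha(y)\ -\sum_{x\text{ interior to }H}d(x).$$
The first two sums depend only on the key. Tails of arcs in $K_p$ are not interior to $H$, so the last sum is at most $d(x_{p+1})+\dots+d(x_{p'})$. Both estimates are equalities for $H=F[p,p']$. □

**Theorem 10:** Let $n\ge2$ and $1\le k\le n$, and assume a CRCW PRAM that adds, subtracts and compares weights in unit time. Using $n^{O(k)}$ processing elements, the $k$-insertion problem can be solved in $O(\log n)$ time, and the MWBM problem on $2n$ nodes in $O(\frac nk\log n)$ time. The implied constants do not depend on $k$.

**Proof:** By Lemma 1(i), an insertion requires a shortest linkage. We keep a table with one entry for every pair $(A,B)$ of $k$-sets of arcs. An entry is empty or holds a segment with key $(A,B)$. Initially it holds $A\cup B$ if this is such a segment with at most $k+1$ arcs.

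A round considers all triples $(A,X,B)$ in parallel. Suppose the entries $(A,X)$ and $(X,B)$ hold segments whose only common nodes are the ends of the arcs in $X$. Their union is then a segment with key $(A,B)$, and it becomes a candidate for that entry. Every entry keeps the shortest of its candidates and its old content.

Let $F$ be ordered as in Lemma 9. After $j$ rounds, the entry $(K_p,K_{p'})$ holds $F[p,p']$ whenever $0\le p'-p\le2^j$. This is true initially. In the inductive step, the two halves of $F[p,p']$ pass the disjointness test, and by Lemma 9 no candidate is shorter than their union.

After $\lceil\log n\rceil$ rounds, we select the shortest stored segment whose first arcs leave the sources and whose last arcs enter the sinks. All such segments are linkages, and $F$ is one of them.

With each segment we store its node and arc incidence vectors, and its length excluding the first arcs. A candidate's stored length then takes one addition. Disjointness tests and lexicographic comparisons take constant time with polynomially many processing elements each. A shortest candidate is selected in constant time by comparing all pairs. A round therefore takes constant time using $n^{O(k)}$ processing elements. Initialization and the final selection take $O(\log n)$ time.

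For the MWBM problem, start from the empty graph and perform $\lceil n/k\rceil$ insertions of at most $k$ pairs each. Every network that arises has at most $2n$ nodes, so the same bounds hold for each insertion. □
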